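\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\title{A short proof of multi-agent consensus under LMI conditions
with bounded time-varying input and communication delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the consensus tracking
theorem of Jiang, Liu and Charalambous for linear multi-agent systems (MASs)
with heterogeneous time-varying delays. The hypotheses are theirs: a spanning
tree rooted at the leader, a spectral condition on the leader, solvable
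regulator equations, bounds on the disturbances and on the input delays and
their derivatives, and feasible linear matrix inequalities (LMIs).
Communication delays are taken to be bounded, as the original proof tacitly
requires. First, the distributed observer is compared with an explicit
exponential built from graph distances. Second, the main LMI is integrated
along the trajectory, without a Lyapunov-Krasovskii functional. One estimate
then covers homogeneous and heterogeneous MASs. The theorem also asserts that
two additional LMIs allow larger input delays. It is shown that every delay
bound certified without them is strictly exceeded by one certified with them,
but that the supremum of the certified bounds is unchanged.
\end{abstract}

\section{Introduction}

In consensus tracking, the followers of a multi-agent system (MAS) must
reproduce the motion of a leader that only some of them observe. Over a
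network, two kinds of delay interfere with this task. Communication delays
(CDs) age the data received from neighbors, and input delays (IDs) postpone the
action of each controller.

For CDs, \citet{moreau} proved exponential consensus of coupled integrators
with a constant delay, and \citet{lu} treated time-varying delays and
distributed observers. For positive systems with bounded delays, \citet{fcj}
obtained decay rates by comparing the state with a suitable positive vector
times an exponential.

For IDs, conditions in the form of linear matrix inequalities (LMIs) are
usually derived from a Lyapunov-Krasovskii functional (LKF), using the
descriptor method \citep{fridman}, Jensen's inequality and the reciprocally
convex lemma of \citet{park}. \citet{feng} showed that the last lemma can be
bypassed by a single integral inequality. A second approach bounds the delayed
signals in an integral norm \citep{shaked,kao}. Such bounds yield decay rates
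when they carry an exponential weight \citep{boczar}.

Time-varying IDs and CDs were treated together by \citet{jlc}, called JLC
below. Their Theorem~1 is the subject of this paper, and theirs is the only
proof of it that we know. For the observer, that proof invokes Moreau's theorem
and its extension by Lu and Liu. For the IDs, it differentiates a four-term
LKF, adds descriptor variables, and applies Jensen's inequality twice, with two
limiting cases, followed by the reciprocally convex lemma. It then invokes a
stability result of \citet{dambrine} and converts a nonlinear matrix inequality
into the final LMI.

The idea here is to start from the final LMI. Along a trajectory, it compares
three present quantities with their delayed copies, and one change of the time
variable disposes of all three. The contributions are the following.
\begin{itemize}
\item Under Assumptions~\ref{as:id}--\ref{as:dyn} below and the LMIs of JLC,
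their tracking conclusions are proved from a first-crossing argument, one
Cauchy-Schwarz inequality and one substitution. No consensus theorem, Laplacian
spectral theory, LKF or stability theorem for delay systems is used.
\item Homogeneous and heterogeneous MASs are covered by one estimate, which
holds at all times.
\item The claim about larger delays is made precise. It holds for each
individual certified bound. It is false as a claim about the supremum of those
bounds.
\end{itemize}
The observer, the controller and the LMIs are due to JLC. The individual
devices of the proof are known and are credited where they occur. What is
offered here is the shorter route through them.

\section{Preliminaries and problem formulation}

\textbf{Notation.}
The Euclidean norm and its induced matrix norm are denoted by $\|\cdot\|$. For
$W\succeq0$, write $|z|_W^2=z^TWz$. The symbol $\col(\cdot)$ stacks vectors,
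$*$ marks blocks fixed by symmetry, and $\mathbf I_1^N=\{1,\dots,N\}$. The
letter $c$ denotes positive constants, possibly different at each occurrence,
that do not depend on time, initial data or disturbances. Solutions are locally
absolutely continuous, and relations involving their derivatives hold almost
everywhere. Numbered items of JLC refer to the arXiv version.

\medskip\noindent\textbf{Graph theory.}
Node $0$ is the leader and the nodes $i\in\mathbf I_1^N$ are the followers. Set
$a_{ij}=1$ if $i$ receives data from $j\ne i$, and $a_{ij}=0$ otherwise. Then
$d_i=\sum_{j=0}^Na_{ij}\le N$.

\medskip\noindent\textbf{System model.}
The agents obey
\begin{equation}\label{eq:mas}
\begin{aligned}
\dot x_i(t)&=A_ix_i(t)+B_iu_i(t-\tau_{u_i}(t))+v_i(t), & y_i&=C_ix_i,
\quad i\in\mathbf I_1^N,\\
\dot x_0(t)&=A_0x_0(t), & y_0&=C_0x_0,
\end{aligned}
\end{equation}
where $v_i$ is measurable, $\|v_i(t)\|\le\Delta_i$ almost everywhere, and
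$x_0(t)=e^{A_0t}x_0(0)$ for all real $t$. The tracking error is
$\tilde x_i=y_i-y_0$. The input histories on $[-\bar\tau,0)$ are arbitrary
bounded Borel functions. Let $r$ be the least common bound on their norms and
on $\|x_0(0)\|,\dots,\|x_N(0)\|$.

\begin{assumption}\label{as:id}
The IDs are differentiable, with $0\le\tau_{u_i}(t)\le\bar\tau$ and
$\dot\tau_{u_i}(t)\le\hat\tau$.
\end{assumption}

\begin{assumption}\label{as:cd}
The CD $\tau_{c_{ij}}(t)$ from $j$ to $i$ is measurable, is known to agent $i$,
and lies in $[0,h]$ for some finite $h$.
\end{assumption}

The number $h$ is arbitrary and does not enter the design. JLC do not list it
among their assumptions, but their Appendix~A uses a finite delay bound.
Section~\ref{sec:example} shows that the theorem fails if the bound is simply
dropped.

\begin{assumption}\label{as:graph}
Every follower can be reached from the leader along a directed path.
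\end{assumption}

\begin{assumption}\label{as:dyn}
One of the following holds.
\begin{itemize}
\item[(a)] (Homogeneous MAS.) $A_i=A_0$, $B_i=B$ and $C_i=C_0=I$ for all $i$,
and no eigenvalue of $A_0$ has positive real part.
\item[(b)] (Heterogeneous MAS.) Each eigenvalue of $A_0$ either has negative
real part or is simple and on the imaginary axis, and there are matrices
$X_i,U_i$ with
\begin{equation}\label{eq:reg}
X_iA_0=A_iX_i+B_iU_i,\qquad C_0=C_iX_i,\qquad i\in\mathbf I_1^N.
\end{equation}
\end{itemize}
\end{assumption}

In case (a) we take $X_i=I$ and $U_i=0$, so that \eqref{eq:reg} holds in both
cases.

\begin{problem}\label{prob}
Find a distributed controller with the following properties.
\begin{itemize}
\item[I:] For homogeneous MASs, $\tilde x_i$ is bounded, and it is
exponentially stable when the disturbances vanish.
\item[II:] For heterogeneous MASs, $\tilde x_i$ is bounded.
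\item[III:] The admissible bound on the IDs is enlarged.
\end{itemize}
\end{problem}

Objective III is informal in JLC. Its meaning is settled in
Section~\ref{sec:size}.

\section{Communication-delay-related observer}

\subsection{Observer}

Put $\xi_0=x_0$ and fix any $\kappa>0$. Follower $i$ runs the observer
\begin{equation}\label{eq:obs}
\dot\xi_i(t)=A_0\xi_i(t)+\kappa\sum_{j=0}^Na_{ij}
\bigl[e^{A_0\tau_{c_{ij}}(t)}\xi_j(t-\tau_{c_{ij}}(t))-\xi_i(t)\bigr],
\end{equation}
with $\xi_i(t)=0$ for $t\le0$.

\begin{lemma}\label{lem:obs}
Under Assumptions~\ref{as:cd}--\ref{as:dyn}, there is $\alpha>0$ such that
$\|\xi_i(t)-x_0(t)\|\le c\|x_0(0)\|e^{-\alpha t}$ for all $t\ge0$ and
$i\in\mathbf I_1^N$.
\end{lemma}

\begin{proof}
The argument is given in Appendix~\ref{app:obs}.
\end{proof}

\subsection{Controller for homogeneous and heterogeneous MASs}

For $t\ge0$, the input is
\begin{equation}\label{eq:input}
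u_i=K_ix_i+L_i\xi_i,\qquad L_i=U_i-K_iX_i .
\end{equation}
For homogeneous MASs this reads $u_i=K_i(x_i-\xi_i)$. For heterogeneous MASs,
Eq.~(11) of JLC has a minus sign before $L_i\xi_i$, although their error
analysis needs the plus sign. Objective II will be proved for both signs.

Let $\zeta_i=x_i-X_ix_0$ for $t\ge0$, and extend it by $\zeta_i(t)=\zeta_i(0)$
for $t<0$. On $[-\bar\tau,\infty)$ define $e_i=u_i-K_i\zeta_i-U_ix_0$. By
\eqref{eq:mas} and \eqref{eq:reg}, for $t\ge0$ we have $\tilde x_i=C_i\zeta_i$
and
\begin{equation}\label{eq:err}
\dot\zeta_i=A_i\zeta_i+B_iK_i\zeta_i(t-\tau_{u_i})+\varpi_i,\qquad
\varpi_i=v_i+m_i+B_ie_i(t-\tau_{u_i}),
\end{equation}
where $m_i(t)=B_iU_i[x_0(t-\tau_{u_i})-x_0(t)]$.

Set $D_i=\sup_{t\ge0}\|m_i(t)\|$. In case (a), $D_i=0$. In case (b), $x_0$ is
bounded on $[-\bar\tau,\infty)$, so $D_i<\infty$. Moreover, $\|e_i\|\le cr$ on
$[-\bar\tau,0)$, and $e_i=L_i(\xi_i-x_0)$ for $t\ge0$. Lemma~\ref{lem:obs}
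therefore gives
\begin{equation}\label{eq:forcing}
\|\varpi_i(t)\|\le\Delta_i+D_i+cre^{-\alpha t}.
\end{equation}

\section{Stability analysis}

Equation \eqref{eq:err} involves one follower only, so the index $i$ is
dropped:
\begin{equation}\label{eq:single}
\dot\zeta(t)=A\zeta(t)+BK\zeta(t-\tau(t))+\varpi(t),\qquad
\zeta(t)=\zeta(0)\ \text{ for }t\le0 .
\end{equation}
Fix $\delta>0$, $\gamma>0$ and $\varepsilon\in\mathbb R$, and put
$\rho=e^{-2\delta\bar\tau}$. The unknowns are $P,R,S\succ0$ and $Q\succeq0$
(with $Q=0$ if $\hat\tau\ge1$), square matrices $S_{12}$ and $M$, and a matrix
$Y$ of the size of $K$. The \emph{basic LMIs} are (16) and (17) of JLC. We keep
their labels and omit the bars on the unknowns:
\begin{equation}\label{eq:basic}
\Phi_2=\begin{bmatrix}
\phi_{11}&\phi_{12}&\rho S_{12}&\phi_{14}&I\\
{*}&\phi_{22}&0&\varepsilon BY&\varepsilon I\\
{*}&*&-\rho(S+R)&\rho(R-S_{12}^T)&0\\
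{*}&*&*&\phi_{44}&0\\
{*}&*&*&*&-\gamma I
\end{bmatrix}\prec0,\qquad
\Phi_2'=\begin{bmatrix}R&S_{12}\\ {*}&R\end{bmatrix}\succeq0,
\end{equation}
where
\begin{align*}
\phi_{11}&=2\delta P+S+Q-\rho R+AM+M^TA^T, &
\phi_{12}&=P-M+\varepsilon M^TA^T,\\
\phi_{22}&=\bar\tau^2R-\varepsilon(M+M^T), &
\phi_{14}&=BY+\rho(R-S_{12}),\\
\phi_{44}&=-(1-\hat\tau)\rho Q+\rho(S_{12}+S_{12}^T-2R).
\end{align*}
For $\eta=\col(\eta_1,\dots,\eta_5)$ and
$\vartheta=\col(\eta_1-\eta_4,\eta_4-\eta_3)$, multiplying out gives
\begin{equation}\label{eq:form}
\begin{aligned}
\eta^T\Phi_2\eta={}&2\eta_1^TP\eta_2+2\delta|\eta_1|_P^2-\gamma\|\eta_5\|^2\\
&+\bigl[|\eta_1|_S^2-\rho|\eta_3|_S^2\bigr]
+\bigl[|\eta_1|_Q^2-(1-\hat\tau)\rho|\eta_4|_Q^2\bigr]
+\bigl[\bar\tau^2|\eta_2|_R^2-\rho|\vartheta|_{\Phi_2'}^2\bigr]\\
&+2(\eta_1+\varepsilon\eta_2)^T(AM\eta_1+BY\eta_4+\eta_5-M\eta_2).
\end{aligned}
\end{equation}
The blocks are listed in Appendix~\ref{app:form}.

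\begin{lemma}\label{lem:iss}
Suppose that \eqref{eq:basic} holds, $\tau$ satisfies Assumption~\ref{as:id},
and $\varpi$ is locally essentially bounded. Then $M$ is invertible. If
$K=YM^{-1}$ and $M^TM\preceq\mu P$, the solution of \eqref{eq:single}
satisfies, for all $T\ge0$,
\begin{equation}\label{eq:iss}
\|\zeta(T)\|^2\le ce^{-2\delta T}\|\zeta(0)\|^2
+\gamma\mu\int_0^Te^{-2\delta(T-t)}\|\varpi(t)\|^2\,dt .
\end{equation}
\end{lemma}

\begin{proof}
If $Mq=0$, then $q^T\phi_{22}q=\bar\tau^2|q|_R^2\ge0$, which forces $q=0$
because $\phi_{22}\prec0$. So we may put $z=M^{-1}\zeta$. Evaluate
\eqref{eq:form} at
\[
\eta=\col\bigl(z(t),\,\dot z(t),\,z(t-\bar\tau),\,z(t-\tau(t)),\,\varpi(t)\bigr).
\]
Its last line vanishes by \eqref{eq:single}. Calling the three brackets
$J_S,J_Q,J_R$, we get
\[
\tfrac{d}{dt}|z|_P^2+2\delta|z|_P^2+J_S+J_Q+J_R\le\gamma\|\varpi\|^2 .
\]
With $\langle f\rangle=\int_0^Te^{2\delta t}f(t)\,dt$, this integrates to
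\begin{equation}\label{eq:integrated}
e^{2\delta T}|z(T)|_P^2+\langle J_S+J_Q+J_R\rangle
\le|z(0)|_P^2+\gamma\langle\|\varpi\|^2\rangle .
\end{equation}

One inequality controls all three brackets. Let $f\ge0$, and let $\sigma$ be
differentiable with $0\le\sigma\le\bar\tau$ and $\dot\sigma\le\nu<1$. The
increasing substitution $s=t-\sigma(t)$ has $ds\ge(1-\nu)\,dt$ and
$e^{2\delta s}\ge\rho e^{2\delta t}$, and it maps $[0,T]$ into $[-\bar\tau,T]$.
Hence
\begin{equation}\label{eq:shift}
(1-\nu)\rho\,\langle f(t-\sigma(t))\rangle
\le\langle f\rangle+\int_{-\bar\tau}^0f(s)\,ds .
\end{equation}
The choices $(f,\sigma,\nu)=(|z|_S^2,\bar\tau,0)$ and
$(|z|_Q^2,\tau,\hat\tau)$ give
\[
\langle J_S\rangle\ge-\bar\tau|z(0)|_S^2,\qquad
\langle J_Q\rangle\ge-\bar\tau|z(0)|_Q^2 .
\]
If $\hat\tau\ge1$, the second bound is trivial, since then $Q=0$.

For $J_R$, fix $t$. Let $g(\theta)=\col(\dot z(t-\theta),0)$ for
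$\theta\le\tau(t)$ and $g(\theta)=\col(0,\dot z(t-\theta))$ otherwise. Then
$\vartheta=\int_0^{\bar\tau}g(\theta)\,d\theta$. Both diagonal blocks of
$\Phi_2'$ equal $R$, so the Cauchy-Schwarz inequality for the seminorm
$|\cdot|_{\Phi_2'}$ yields
\begin{equation}\label{eq:cs}
|\vartheta|_{\Phi_2'}^2
\le\bar\tau\int_0^{\bar\tau}|g(\theta)|_{\Phi_2'}^2\,d\theta
=\bar\tau\int_0^{\bar\tau}|\dot z(t-\theta)|_R^2\,d\theta .
\end{equation}
Since $\dot z=0$ at negative times, \eqref{eq:shift} with $\sigma\equiv\theta$
gives $\rho\langle|\dot z(t-\theta)|_R^2\rangle\le\langle|\dot z|_R^2\rangle$.
Integrating over $\theta$ and using \eqref{eq:cs}, we obtain
$\langle J_R\rangle\ge0$.

Thus \eqref{eq:integrated} implies
\[
e^{2\delta T}|z(T)|_P^2\le|z(0)|_{P+\bar\tau(S+Q)}^2
+\gamma\langle\|\varpi\|^2\rangle ,
\]
and \eqref{eq:iss} follows from $\|\zeta\|^2=\|Mz\|^2\le\mu|z|_P^2$.
\end{proof}

\begin{remark}
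Inequality \eqref{eq:shift} is a weighted form of the classical $L_2$ bound for
a delay operator; see \citet{shaked} and \citet{kao}. It does the work of the
three integral terms of the LKF. Inequality \eqref{eq:cs} is the bound of
\citet{park}, obtained in the direct manner of \citet[Lemma~6]{feng}. It
involves no division by $\tau$ or $\bar\tau-\tau$, so no limiting cases arise.
\end{remark}

\section{Delay size analysis}\label{sec:size}

Given $\chi>0$, the \emph{additional LMIs} are (21) and (22) of JLC. They
contain one more unknown $\mu>0$:
\begin{equation}\label{eq:extra}
\Phi_3=\begin{bmatrix}4\delta\chi&\gamma&\mu\\ \gamma&1&0\\ \mu&0&1
\end{bmatrix}\succeq0,\qquad
\Phi_4=\begin{bmatrix}P&M^T\\ M&\mu I\end{bmatrix}\succeq0 .
\end{equation}
By Schur complements, they are equivalent to
\begin{equation}\label{eq:schur}
\gamma^2+\mu^2\le4\delta\chi,\qquad M^TM\preceq\mu P .
\end{equation}
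Below, feasibility means feasibility for every follower, with
$(A,B)=(A_i,B_i)$, and the gain $K_i$ is the corresponding $YM^{-1}$.

\begin{theorem}\label{thm}
Let Assumptions~\ref{as:id}--\ref{as:dyn} hold. If \eqref{eq:basic} and
\eqref{eq:extra} are feasible, there is $\alpha>0$ such that observer
\eqref{eq:obs} and input \eqref{eq:input} give
\begin{equation}\label{eq:main}
\|\tilde x_i(t)\|\le cre^{-\alpha t}+\sqrt\chi\,\|C_i\|(\Delta_i+D_i),
\qquad t\ge0,\ i\in\mathbf I_1^N .
\end{equation}
In particular, objectives I and II of Problem~\ref{prob} are met. Objective II
is also met by the input $u_i=K_ix_i-L_i\xi_i$.

Concerning objective III, the following hold.
\begin{itemize}
\item[(i)] If \eqref{eq:basic} alone is feasible at a bound $\bar\tau$, then
for a suitable $\chi$, \eqref{eq:basic} and \eqref{eq:extra} are feasible with
the same gains at some bound $\bar\tau'>\bar\tau$. Objectives I and II are thus
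met for IDs up to $\bar\tau'$.
\item[(ii)] At each $\bar\tau$, the gains allowed by \eqref{eq:basic} and
\eqref{eq:extra}, as $\chi$ ranges over $(0,\infty)$, are exactly those allowed
by \eqref{eq:basic} alone. The supremum of the certified delay bounds is
therefore the same for both designs.
\end{itemize}
\end{theorem}

\begin{proof}
Decrease $\alpha$ in \eqref{eq:forcing} so that $\alpha<\delta$. By
\eqref{eq:schur}, Lemma~\ref{lem:iss} applies to \eqref{eq:err}. Take square
roots in \eqref{eq:iss}, and use \eqref{eq:forcing} and the triangle inequality
in $L_2$:
\[
\|\zeta_i(t)\|\le cre^{-\delta t}+\sqrt{\gamma\mu}
\left(\frac{\Delta_i+D_i}{\sqrt{2\delta}}
+\frac{cre^{-\alpha t}}{\sqrt{2(\delta-\alpha)}}\right).
\]
Since $\gamma\mu\le(\gamma^2+\mu^2)/2\le2\delta\chi$ and
$\tilde x_i=C_i\zeta_i$, this is \eqref{eq:main}. Objective II follows from
$D_i<\infty$. Objective I follows from $D_i=0$. In that case $r$ is comparable
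to the size of the initial errors and input histories, because the initial
observer error is $-x_0(0)$.

With the minus sign in the input, \eqref{eq:err} still holds, now with
$e_i=-L_i(\xi_i+x_0)$ for $t\ge0$. In case (b) this is bounded by
Lemma~\ref{lem:obs}, so \eqref{eq:iss} again bounds $\zeta_i$.

Finally, take any solution of \eqref{eq:basic}. As $P\succ0$, conditions
\eqref{eq:schur} hold for all followers once $\mu$, and then $\chi$, are large
enough. Conversely, a solution of \eqref{eq:basic} and \eqref{eq:extra} solves
\eqref{eq:basic}. This proves (ii). Of the four LMIs, only $\Phi_2\prec0$
involves $\bar\tau$. It is strict and continuous in $\bar\tau$, so the solution
just constructed remains valid when $\bar\tau$ is slightly increased. This
proves (i).
\end{proof}

\begin{remark}
JLC support objective III by an intuitive argument and by simulations. Part (i)
is the sense in which the claim holds, and it rests only on the strictness of
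$\Phi_2\prec0$. The stronger reading, that \eqref{eq:extra} certifies a delay
bound which \eqref{eq:basic} cannot, is false by part (ii). The role of $\chi$
is to prescribe the disturbance gain in \eqref{eq:main}. It may also change
which feasible gain a solver returns.
\end{remark}

\begin{remark}
The least $\mu$ allowed in Lemma~\ref{lem:iss} is
$1/\lambda_{\min}(M^{-T}PM^{-1})$. Letting $T\to\infty$ in \eqref{eq:iss}
therefore gives, for input \eqref{eq:input} and the basic LMIs alone,
\[
\limsup_{t\to\infty}\|\tilde x_i(t)\|^2\le
\frac{\gamma\|C_i\|^2}{2\delta\lambda_{\min}(M^{-T}PM^{-1})}
\Bigl(\Delta_i+\limsup_{t\to\infty}\|m_i(t)\|\Bigr)^2 .
\]
For homogeneous MASs this is estimate (18) of JLC. For heterogeneous MASs it is
their intermediate estimate (19), with the cross term omitted there restored.
\end{remark}

\section{Example}\label{sec:example}

This example shows that the bound in Assumption~\ref{as:cd} cannot simply be
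omitted. Take scalar homogeneous agents with $A_0=0$ and $B=1$ on the chain
$0\to1\to2$, without IDs or disturbances. The basic LMIs hold with
\[
\bar\tau=\hat\tau=S_{12}=0,\quad \delta=\tfrac14,\quad
\varepsilon=M=S=Q=1,\quad Y=-1,\quad P=2,\quad R=\gamma=20,
\]
and the additional ones hold for $\mu=1$ and large $\chi$. Let $x_0\equiv1$,
$x_2(0)=0$ and $\tau_{c_{21}}(t)=t$. Follower $2$ only ever receives
$\xi_1(0)=0$. Hence $\xi_2\equiv0$, $x_2\equiv0$ and $\tilde x_2\equiv-1$, so
objective I fails.

\section{Conclusions and future directions}

For bounded CDs, the tracking conclusions of JLC follow from two elementary
estimates: a comparison bound for the observer and a weighted integral of the
LMI. The additional LMIs prescribe the disturbance gain, while the range of
certifiable IDs stays the same as $\chi$ varies. Extending that range will
require a different basic LMI or a different controller.

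\appendix

\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

The change of variables below is the one used by JLC, following \citet{lu}. The
first-crossing argument is of the kind used by \citet{fcj}. Weights that depend
geometrically on graph distance are familiar from dynamic programming
\citep{tseng}.

Put $w_i=e^{-A_0t}\xi_i-x_0(0)$. Then $w_0\equiv0$. For each follower,
$w_i=-x_0(0)$ when $t\le0$, and \eqref{eq:obs} becomes
\begin{equation}\label{eq:w}
\dot w_i+\kappa d_iw_i=\kappa\sum_{j=0}^Na_{ij}w_j(t-\tau_{c_{ij}}(t)).
\end{equation}

Let $\ell_i$ be the length of a shortest path from the leader to $i$, and set
$p_i=1-(N+1)^{-\ell_i}$. Thus $p_0=0$, and $\frac12\le p_i<1$ for followers.
Each follower $i$ receives data from a node at distance $\ell_i-1$, so
\[
\sum_ja_{ij}(1-p_j)\ge(N+1)(1-p_i)>d_i(1-p_i).
\]
This says that $\sum_ja_{ij}p_j<d_ip_i$. Hence, for some small $\beta>0$,
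\begin{equation}\label{eq:beta}
\kappa e^{\beta h}\sum_ja_{ij}p_j\le(\kappa d_i-\beta)p_i,
\qquad i\in\mathbf I_1^N .
\end{equation}

Fix $b>2\|x_0(0)\|$ and let $b_i(t)=bp_ie^{-\beta t}$. Every follower has
$\|w_i(t)\|<b_i(t)$ for $t\le0$. Suppose that equality first occurs at a time
$T>0$, for follower $i$. On $[0,T]$, \eqref{eq:w} and \eqref{eq:beta} give
\[
\|\dot w_i+\kappa d_iw_i\|\le\dot b_i+\kappa d_ib_i .
\]
Multiplying by $e^{\kappa d_it}$ and integrating, we find
\[
e^{\kappa d_iT}\bigl(\|w_i(T)\|-b_i(T)\bigr)\le\|w_i(0)\|-b_i(0)<0,
\]
a contradiction. Letting $b$ decrease to $2\|x_0(0)\|$ gives
$\|w_i(t)\|\le2\|x_0(0)\|e^{-\beta t}$ for $t\ge0$.

By Assumption~\ref{as:dyn}, $\|e^{A_0t}\|$ grows at most polynomially. Since
$\xi_i-x_0=e^{A_0t}w_i$, the lemma holds for every $\alpha\in(0,\beta)$. \qed

\section{Calculation of \eqref{eq:form}}\label{app:form}

The last line of \eqref{eq:form} and the term $-\rho|\vartheta|_{\Phi_2'}^2$
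are, respectively, the quadratic forms of
\[
\begin{bmatrix}
AM+M^TA^T&\varepsilon M^TA^T-M&0&BY&I\\
{*}&-\varepsilon(M+M^T)&0&\varepsilon BY&\varepsilon I\\
{*}&*&0&0&0\\
{*}&*&*&0&0\\
{*}&*&*&*&0
\end{bmatrix}
\]
and
\[
\rho\begin{bmatrix}
-R&0&S_{12}&R-S_{12}&0\\
{*}&0&0&0&0\\
{*}&*&-R&R-S_{12}^T&0\\
{*}&*&*&S_{12}+S_{12}^T-2R&0\\
{*}&*&*&*&0
\end{bmatrix}.
\]
The remaining terms contribute $P$ to blocks $(1,2)$ and $(2,1)$, together with
\[
\diag\bigl(2\delta P+S+Q,\ \bar\tau^2R,\ -\rho S,\ -(1-\hat\tau)\rho Q,\
-\gamma I\bigr).
\]
The sum is $\Phi_2$.

\end{document}
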